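# Hyper-efficiency by subsampling for cube root estimators: complete Edgeworth expansions and minimax rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Averaging a slowly converging estimator over small subsamples reduces its variance to nearly parametric order, but leaves its bias unchanged. For isotonic regression, the standard example of such an estimator, only the order of the bias was known, and this limits the method to the rate $n^{-2/5}$. We prove that, in smooth models, the distribution of the isotonic estimator based on $m$ observations has a complete asymptotic expansion in powers of $m^{-1/3}$ around Chernoff's law. The same holds for thresholds learned by empirical risk minimization. The bias therefore has an expansion to every order, and we compute its first term. It follows that a fixed linear combination of subsampling means at a few sizes converges at a rate as close to $n^{-1/2}$ as desired. For isotonic regression, it attains the minimax rate $n^{-s/(2s+1)}$ over Hölder classes of every smoothness $s>1$ and gives uniformly valid confidence intervals.

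**KEYWORDS**

Subsampling, Divide and conquer, Super-efficiency, Cube root asymptotics, Edgeworth expansion, Isotonic regression, Richardson extrapolation

## 1. Introduction

A common way to handle a large database is to fit a procedure on many small subsamples and average the results. When the procedure converges more slowly than $n^{-1/2}$, the average can be more accurate than the fit on the whole database. Bertail et al. (2023, Theorem 3) give a general form of this hyper-efficiency. If a statistic is unbiased and has standard deviation of order $m^{-\alpha}$ at sample size $m$, its mean over subsamples of size $b$ has error $b^{1/2-\alpha}n^{-1/2}$. They point out that a very small $b$ then gives an almost parametric rate.

The slow estimators used in practice are biased, so it is natural to ask whether this rate can really be reached. The main test case is the family of cube root estimators (Chernoff, 1964; Kim and Pollard, 1990). Banerjee et al. (2019), for isotonic regression and its inverse, and Shi et al. (2018), for M-estimators, showed that averaging improves the rate when the number of subsamples grows slowly enough. Banerjee et al. also showed that the gain is not uniform over Lipschitz regression functions. Politis (2024) studies subsampling means when the order of the bias is given.

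Two results describe the isotonic estimator beyond its limit law. Dai et al. (2020) proved that its bias is of order $m^{-s/3}$, up to logarithms, for Hölder smoothness $1\le s\le2$. Han and Kato (2022) obtained a Berry–Esseen bound of order $m^{-1/3}$, again up to logarithms. Such bounds lead at best to the rate $n^{-2/5}$ for the average.

One may try to cancel the bias by combining several subsampling sizes. This is Richardson extrapolation, or the generalized jackknife (Schucany et al., 1971). It has been applied to resampling distributions (Bickel and Yahav, 1988; Bertail, 1997; Bertail and Politis, 2001) and to subsampled nearest neighbors (Demirkaya et al., 2024). Chang and Kuchibhotla (2026) review its use for smooth functionals. The method needs an asymptotic expansion, and to our knowledge none was available for estimators with a Chernoff limit.

In this paper we establish such an expansion to all orders, for isotonic regression and for threshold estimation. Our smoothness assumptions are stronger than those of Dai et al. and of Han and Kato. Under them, we remove the logarithms from both bounds, find the constant in the bias, and obtain all the subsequent terms. We then show that plain averaging over disjoint blocks generally stops at $n^{-2/5}$, whereas extrapolated averaging is minimax for every smoothness. These rates are familiar from smoothing methods (Stone, 1980; see Mammen, 1991, for monotone functions). Here they are reached by running the unmodified cube root procedure on subsamples.

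The proof reduces the problem to the ruin probabilities of two random walks whose step laws vary slowly in time. We expand these with boundary layers. This idea comes from the classical theory of boundary crossing (Borovkov and Korolyuk, 1965), and our first boundary correction is that of Siegmund (1979). Blanchet and Glynn (2006) give complete expansions for the maximum of a walk with constant drift.

Section 2 states the expansions. Section 3 derives the rates and the confidence intervals, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Expansions for cube root estimators

### 2.1. Definition

Let $(X_i,Y_i)$ be i.i.d. with density $\varphi$ on $[0,1]\times\mathbb R$. Write $p$ for the density of $X$, and put $f(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. We assume

$$\varphi\in C^\infty,\qquad \sup_{x,y}|y|^k|\partial_x^i\partial_y^j\varphi(x,y)|<\infty\ \text{ for all } i,j,k\ge0,\qquad \inf p>0, \tag{H1}$$

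$$\inf f'>0. \tag{H2}$$

The noise may be skewed and heteroscedastic. Throughout, $x_0$ belongs to a fixed compact interval $I\subset(0,1)$.

Order $m$ observations so that $X_{(1)}<\dots<X_{(m)}$. Let $\hat y_1\le\dots\le\hat y_m$ be the nondecreasing least squares fit to the corresponding responses. The **isotonic estimator** $\hat f_m(x)$ is the fitted value at the first design point to the right of $x$, or $\hat y_m$ if there is none. For a given level $a$, the **threshold estimator** $\hat t_m(a)$ is the smallest minimizer on $[0,1]$ of

$$S(t,a)=\sum_{i\le m}(Y_i-a)1\{X_i\le t\}.$$

We treat both cases together, with

$$(T_m,\theta)=(\hat f_m(x_0),f(x_0))\qquad\text{or}\qquad (T_m,\theta)=(\hat t_m(a),x_0),\quad a=f(x_0).$$

Let $K_m(z)=\Pr\{m^{1/3}(T_m-\theta)\le z\}$. Let $\mathsf Z$ have Chernoff's distribution, that is, the law of the minimizer of $W(t)+t^2$ for a two-sided Brownian motion $W$. It is symmetric, and $E\mathsf Z^2\approx0.2636$. Put

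$$\kappa=\Big(\frac{4\sigma^2}{p\,f'^2}\Big)^{1/3},\qquad v=\kappa^2E\mathsf Z^2 .$$

It is classical that $K_m\to K$, where $K$ is the law of $f'(x_0)\kappa(x_0)\mathsf Z$ in the isotonic case and of $\kappa(x_0)\mathsf Z$ in the threshold case (Kim and Pollard, 1990; Groeneboom and Jongbloed, 2014). We write $V$ for the variance of $K$.

### 2.2. Expansion of the distribution

**Theorem 1** *Assume (H1) and (H2). There are bounded functions $G_1,G_2,\dots$, each decreasing faster than every power of $|z|$, such that for all integers $J,A\ge0$, all $m\ge1$ and all real $z$,*

$$\Big|K_m(z)-K(z)-\sum_{j=1}^Jm^{-j/3}G_j(z)\Big|\le \frac{C_{J,A}\,m^{-(J+1)/3}}{(1+|z|)^{A}}. \tag{1}$$

*The constants, and the bounds on the $G_j$, are uniform over $x_0\in I$ and over any family of models with common bounds in (H1) and (H2).*

The case $J=0$ is a Berry–Esseen bound without logarithms. It verifies condition A5 of Bertail et al. (2023) with $\beta=1/3$. The weight in $z$ allows (1) to be integrated, so all moments have expansions as well.

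### 2.3. Expansion of the bias

**Theorem 2** *Under the same assumptions and with the same uniformity, $m^{2/3}\operatorname{Var}T_m\to V$, and there are bounded coefficients $c_j$ such that, for every $r\ge1$,*

$$ET_m=\theta+\sum_{j=2}^{r}c_jm^{-j/3}+O(m^{-(r+1)/3}). \tag{2}$$

*With all functions evaluated at $x_0$, the first coefficient is*

$$c_2=\frac{f'v}{3}\Big(\frac{f''}{f'}-\frac{p'}{p}-2\frac{(\sigma^2)'}{\sigma^2}\Big)\quad\text{for the isotonic estimator,} \tag{3}$$

$$c_2=v\Big(\frac{(\sigma^2)'}{\sigma^2}-\frac{f''}{2f'}\Big)\quad\text{for the threshold estimator.} \tag{4}$$

**Remark** (On plain averaging) Suppose $c_2\neq0$. Then $G_1\ne0$, so the Berry–Esseen rate is exactly $m^{-1/3}$. If $b\to\infty$ and $b/n\to0$, the mean of $T_b$ over $\lfloor n/b\rfloor$ disjoint blocks has mean squared error

$$(1+o(1))\big(c_2^2\,b^{-4/3}+Vb^{1/3}/n\big).$$

Its best rate is thus exactly $n^{-2/5}$, however smooth the model is. Its bias is negligible compared with its standard deviation if and only if the number of blocks is $o(n^{2/5})$.

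## 3. Improving rates by extrapolating subsampling means

### 3.1. Rates of convergence

Given $n$ observations, let $\bar T_n(m)$ be the mean of $T_m$ over one of the following collections:

- $\lfloor n/m\rfloor$ disjoint blocks of size $m$;
- all subsets of size $m$;
- at least $n/m$ subsets of size $m$, drawn independently and uniformly.

Fix $r\ge1$. Define weights $\alpha_l$ and, for $8^{r-1}b\le n$, an estimator by

$$\sum_{l=0}^{r-1}\alpha_ly^l=\prod_{j=2}^{r}\frac{2^jy-1}{2^j-1},\qquad \widehat\theta_{n,r}=\sum_{l=0}^{r-1}\alpha_l\,\bar T_n(8^lb). \tag{5}$$

The weights do not depend on the model. The case $r=1$ is the plain subsampling mean, and

$$\widehat\theta_{n,2}=\frac{4\bar T_n(8b)-\bar T_n(b)}3,\qquad \widehat\theta_{n,3}=\frac{32\bar T_n(64b)-12\bar T_n(8b)+\bar T_n(b)}{21}.$$

**Theorem 3** *Assume (H1) and (H2). For both estimators and every $r\ge1$,*

$$\big(E(\widehat\theta_{n,r}-\theta)^2\big)^{1/2}\le C\big(b^{-(r+1)/3}+b^{1/6}n^{-1/2}\big).$$

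*The choice $b=\lceil n^{3/(2r+3)}\rceil$ gives the rate $n^{-(r+1)/(2r+3)}$.*

The successive rates are $n^{-2/5},n^{-3/7},n^{-4/9},\dots$. For every $\delta>0$, the rate $n^{-1/2+\delta}$ can therefore be reached with fits on subsamples of size $O(n^{\delta})$. This gives the nearly parametric rate suggested by Bertail et al. (2023), without their unbiasedness assumption.

### 3.2. Uniformity and minimax optimality

We now allow $f$ to have finite smoothness. Let $Y=f(X)+e$, where $(X,e)$ has a fixed law whose density satisfies (H1), and $E(e\mid X)=0$. For $s>1$ and $L\ge2$, put $d=\lceil s\rceil-1$. Let $\mathcal F(s,L)$ be the class of functions such that

$$f'\ge 1/L,\qquad \max_{0\le j\le d}\|f^{(j)}\|_\infty\le L,\qquad |f^{(d)}(x)-f^{(d)}(x')|\le L|x-x'|^{s-d}.$$

**Theorem 4** *Let $T_m$ be the isotonic estimator, let $r+1\ge s>1$, and let $b=\lceil n^{3/(2s+1)}\rceil$. For large $n$,*

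$$\sup_{f\in\mathcal F(s,L)}\ \sup_{x_0\in I}\ E\big(\widehat\theta_{n,r}-f(x_0)\big)^2\le Cn^{-2s/(2s+1)}.$$

*When $e$ is Gaussian and independent of $X$, no estimator has a maximal risk of smaller order.*

Thus the gain from subsampling, which is not uniform over Lipschitz functions, is uniform and optimal over each of these smoother classes.

### 3.3. Confidence intervals based on subsampling

Split the data into $k=\lfloor n/N\rfloor$ groups of size $N=b(1+8+\dots+8^{r-1})$. Split each group into disjoint blocks of sizes $b,8b,\dots,8^{r-1}b$. In group $i$, compute $D_i=\sum_l\alpha_lT^{(i)}_{8^lb}$ from these blocks. Let $\bar D$ and $s_D^2$ be the sample mean and variance of the $D_i$, and let $z_\gamma$ denote the standard normal quantile of order $\gamma$.

**Corollary 1** *In the model of Theorem 4, let $r+1\ge s$, $b/n\to0$ and $b/n^{3/(2s+1)}\to\infty$. The interval*

$$\bar D\pm z_{1-\gamma/2}\,s_D/\sqrt k$$

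*covers $f(x_0)$ with probability tending to $1-\gamma$, uniformly over $\mathcal F(s,L)$. Its length is $O_P(b^{1/6}n^{-1/2})$. Under (H1) and (H2), the same conclusions hold for the threshold estimator, with $s=r+1$.*

No estimate of $f'$, $\sigma$ or $p$ is needed.

## 4. Some examples

### 4.1. Monotone regression

Take a uniform design, Gaussian noise of variance $\sigma^2$, and $f(x)=e^x$. Formula (3) gives

$$E\hat f_m(x)-f(x)=c\,\sigma^{4/3}e^{-x/3}m^{-2/3}+O(m^{-1}),\qquad c=4^{2/3}E\mathsf Z^2/3\approx0.221.$$

The plain mean with $b$ of order $\log n$ then converges only at the rate $(\log n)^{-2/3}$, and no block size gives the mean over disjoint blocks a rate better than $n^{-2/5}$. Two sizes already give $n^{-3/7}$.

### 4.2. Learning a decision threshold

Let $X$ be a score and $Y$ the gain from taking an action, such as giving a treatment. The rule "act when $X>t$" has risk $E[Y1\{X\le t\}]$, up to a constant. The empirical risk minimizer is $\hat t_n(0)$.

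Assume (H1), (H2) and $f(\theta)=0$ for some $\theta\in I$. The excess risk at $t\in[0,1]$ is $\int_\theta^tfp$, which is of order $(t-\theta)^2$. The full-sample minimizer therefore has expected excess risk of exact order $n^{-2/3}$. By Theorem 3, the combination (5) of subsample minimizers has expected excess risk $O(n^{-1+1/(2r+3)})$.

Binary responses do not satisfy (H1). If $p$ and $f$ are smooth and $p$ is positive, adding an independent Gaussian variable to each response restores (H1) and leaves $f$ unchanged. We do not treat unperturbed discrete responses or multivariate cube root estimators.

## Appendix A. Proofs

Put $\varepsilon=m^{-1/3}$. We may assume that $m$ is large. A quantity is *negligible* if it is $O(\varepsilon^A)$ for every $A$. The letter $\Pi$ denotes a polynomial in $|\omega|$, where $\omega$ is a parameter introduced in A.2. Constants and polynomials may change from line to line, and have the uniformity stated in Theorem 1.

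### A.1. Two preliminary lemmas

The fitted values are the slopes of the greatest convex minorant of the cumulative sums of the ordered responses. Hence $\hat t_m(a)=X_{(k)}$, where $k=\#\{i:\hat y_i<a\}$ and $X_{(0)}=0$. This gives the usual switch relation: for $x<X_{(m)}$,

$$\hat f_m(x)<a\iff \hat t_m(a)>x. \tag{6}$$

Let $\rho_m$ be the largest value of $|X_{(i)}-x_0|$ among the indices with $\hat y_i=\hat f_m(x_0)$.

**Lemma 1.** *Suppose only that $p$ and $f'$ are bounded above and away from zero, and that every conditional moment of $Y$ is bounded. Then*

$$|\hat t_m(f(x))-x|/\varepsilon,\qquad |\hat f_m(x_0)-f(x_0)|/\varepsilon,\qquad \rho_m/\varepsilon$$

*have moments of every order, bounded uniformly in $m$, $x\in[0,1]$ and $x_0\in I$.*

*Proof.* Let $a=f(x)$ and $\Delta(t)=S(t,a)-S(x,a)$. Then $E\Delta(t)\ge cm(t-x)^2$. Symmetrization, Lévy's maximal inequality given the data, and Rosenthal's inequality yield

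$$\Big\|\sup_{|t-x|\le h}|\Delta(t)-E\Delta(t)|\Big\|_{L^k}\le C_k\sqrt{mh},\qquad h\ge1/m. \tag{7}$$

Since $\Delta(\hat t_m(a))\le0$, a union bound over dyadic shells gives, for $z\ge1$,

$$\Pr\{|\hat t_m(a)-x|>\varepsilon z\}\le C_k\sum_{j\ge0}(2^jz)^{-3k/2}.$$

This proves the first assertion. Apply it at the levels $f(x_0)\pm\varepsilon z$, for $1\le z\le c/\varepsilon$. Outside an event of probability at most $C_Az^{-A}$,

$$x_0-C\varepsilon z\le\hat t_m(f(x_0)-\varepsilon z)<x_0<\hat t_m(f(x_0)+\varepsilon z)\le x_0+C\varepsilon z.$$

By (6), these inequalities imply $|\hat f_m(x_0)-f(x_0)|\le\varepsilon z$ and $\rho_m\le C\varepsilon z$. At $z=c/\varepsilon$ the exceptional event has negligible probability. On that event, use $\rho_m\le1$ and $|\hat f_m|\le\max_i|Y_i|$. ∎

The next lemma passes from a Poisson sample size to a fixed one, by the classical Charlier expansion. Define $a_k(m)$ by

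$$(1+\zeta)^me^{-m\zeta}=\sum_{k\ge0}a_k(m)\zeta^k.$$

Each $a_k(m)$ is a polynomial in $m$ of degree at most $k/2$.

**Lemma 2.** *Consider an event determined by the observations that fall in a set of probability $\delta\le1/4$. Let $\pi_m$ be its probability at sample size $m$, and $\pi(\lambda)$ its probability when the sample size is Poisson with mean $\lambda$. Suppose a polynomial $P$ of degree at most $D$ satisfies $|\pi(m+y\sqrt m)-P(y)|\le\beta$ for $0\le y\le1$. Then*

$$\Big|\pi_m-\sum_{k\le D}a_k(m)m^{-k/2}P^{(k)}(0)\Big|\le C_D(\beta+\delta^{(D+1)/2}).$$

*Proof.* Given the number of observations in the set, the event has the same probability under both schemes. The $k$th derivative of the Poisson law with respect to its mean $\mu$ has $\ell^1$ norm at most $(k!/\mu^k)^{1/2}$, by Cauchy–Schwarz and the norm of the Charlier polynomials. Thus

$$|\pi^{(k)}(\lambda)|\le\sqrt{k!}\,(\delta/\lambda)^{k/2}. \tag{8}$$

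Since $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$, Cauchy's estimate gives $|a_k(m)|\le(em/k)^{k/2}$. Comparing the generating functions of the binomial and Poisson counts shows that

$$\pi_m=\sum_{k\ge0}a_k(m)\pi^{(k)}(m).$$

For $k\ge1$ the $k$th term is at most $Ck^{1/4}\delta^{k/2}$, so the terms with $k>D$ contribute $O(\delta^{(D+1)/2})$.

By (8), the Taylor polynomial of degree $D$ of $y\mapsto\pi(m+y\sqrt m)$ is within $\beta+C\delta^{(D+1)/2}$ of $P$ on $[0,1]$. Their coefficients differ by at most a constant times this amount. ∎

### A.2. Expansion of a ruin probability

For $\omega=(\omega_1,\omega_2)\in\mathbb R^2$, put $x_\omega=x_0+\varepsilon\omega_1$ and $a_\omega=f(x_0)+\varepsilon\omega_2$. Let $1\le R\le\varepsilon^{-1/2}$ and $|\omega|\le R$, and define

$$Z^\pm(t)=\varepsilon\{S(x_\omega\pm\varepsilon t,a_\omega)-S(x_\omega,a_\omega)\},\qquad M^\pm=-\min_{0\le t\le R}Z^\pm(t).$$

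In this subsection the sample size is Poisson with mean $m(1+\varepsilon\nu)$, where $0\le\nu\le1$. Then $Z^+$ and $Z^-$ are independent jump processes with independent increments. We take right-continuous versions, fix one sign, and omit it from the notation. The space-time generator is

$$\mathcal L\Psi(t,z)=\partial_t\Psi+\varepsilon^{-2}\int\{\Psi(t,z+\varepsilon\xi)-\Psi(t,z)\}\,k(\xi)\,d\xi,$$

where

$$k(\xi)=(1+\varepsilon\nu)\,\varphi(x_\omega\pm\varepsilon t,\ a_\omega\pm\xi).$$

By (H1), $k$ has a Taylor expansion $\sum_i\varepsilon^ik_i$. Each $k_i$ is a polynomial in $(t,\omega,\nu)$ whose coefficients are Schwartz functions of $\xi$. For $t\le R$, every Schwartz seminorm of the remainder after order $i$ is $O((\varepsilon R)^{i+1})$. Moreover $\int\xi k_0=0$.

On functions that are smooth in $z$, the generator therefore expands as $\sum_{j\ge0}\varepsilon^j\mathcal D_j$, where

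$$\mathcal D_0=\partial_t+\mu(t)\partial_z+\tfrac12p\sigma^2\partial_z^2,\qquad \mu(t)=p\{f't\pm(f'\omega_1-\omega_2)\},$$

$$\mathcal D_j=\sum_{l=1}^{j+2}\frac1{l!}\Big(\int\xi^lk_{j+2-l}(\xi)\,d\xi\Big)\partial_z^l,\qquad j\ge1.$$

Here $p,f',\sigma$ are evaluated at $x_0$. On functions of $y=z/\varepsilon$, the operator $\varepsilon^2\mathcal L$ expands instead as $\varepsilon^2\partial_t+\sum_i\varepsilon^iQ_i$, where

$$Q_ig(y)=\int\{g(y+\xi)-g(y)\}k_i(\xi)\,d\xi.$$

We need to invert $\mathcal D_0$ and $Q_0$ on a half-line. Let $\mathcal S_+$ be the space of Schwartz functions restricted to $[0,\infty)$. We use three classes of functions, all depending measurably on $\omega$.

- A function $\phi(t)$ is *tempered* if it is smooth on $[0,\infty)$ and each derivative is bounded by a polynomial in $t$ and $|\omega|$.
- A *layer* is a finite sum of products $\phi(t)\chi(y)$, with $\phi$ tempered and $\chi\in\mathcal S_+$ independent of $\omega$.
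- The class $\mathcal U$ consists of the smooth functions $u(t,z)$ on $[0,\infty)^2$ such that, for each derivative $\partial u$ of order zero or more, there is $B$ with
$$|\partial u(t,z)|\le\Pi_A(\omega)(1+t)^B(1+z)^{-A}\quad\text{for every }A. \tag{9}$$

The exponent $B$ in (9) does not depend on $A$. The operators $\mathcal D_j$ preserve $\mathcal U$, and the derivatives of an element of $\mathcal U$ have tempered boundary values at $z=0$.

**Lemma 3.** *For $h\in\mathcal U$ and tempered $\phi$, there is $u\in\mathcal U$, linear in $(h,\phi)$, such that $\mathcal D_0u=-h$ and $u(t,0)=\phi(t)$.*

*Proof.* Let $\Xi_s=z+\int_t^{t+s}\mu+\sigma\sqrt p\,W(s)$, and let $\tau$ be its hitting time of zero. Set

$$u(t,z)=E[\phi(t+\tau);\tau<\infty]+E\int_0^\tau h(t+s,\Xi_s)\,ds.$$

With $c=pf'/4$ and $t\ge0$, we have $\Xi_s\ge z+cs^2-H$, where

$$H=\sup_{s\ge0}\{C|\omega|s-\sigma\sqrt p\,W(s)-cs^2\}\ge0.$$

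Every moment of $H$ is polynomially bounded in $\omega$. If $\tau<\infty$, then $z+c\tau^2\le H$. If $s<\tau$, then

$$(1+\Xi_s)^{-1}\le(1+H)/(1+z+cs^2).$$

These two inequalities give (9) for $u$ itself.

Suppose first that $h$ and $\phi$ have compact support. Then $u$ is the Feynman–Kac representation of the classical solution, which is smooth up to $z=0$. Put $\varrho=(1+t+|\omega|)^{-1}$ and consider the cylinder

$$[t,t+\varrho^2]\times\big([z-\varrho,z+\varrho]\cap[0,\infty)\big).$$

After rescaling it to unit size, the equation is uniformly parabolic, and its coefficients have uniformly bounded derivatives. Apply the local Schauder estimates, in the interior and at a flat boundary (Ladyzhenskaya et al., 1968, Chapter IV, §10). They bound each derivative of $u$ at $(t,z)$ by a fixed power of $1/\varrho$, times the supremum on the cylinder of $|u|$ and of finitely many derivatives of $h$ and $\phi$. This proves (9) for the derivatives.

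For general data, multiply $h$ and $\phi$ by smooth cutoffs on increasing domains. The preceding bounds are uniform in the cutoff. Dominated convergence and the Arzelà–Ascoli theorem complete the proof. ∎

**Lemma 4.** *For $h\in\mathcal S_+$, there are $\ell\in\mathbb R$ and $w\in\mathcal S_+$, depending linearly and continuously on $h$, such that $g=(\ell+w)1_{[0,\infty)}$ satisfies $-Q_0g=h$ on $[0,\infty)$.*

*Proof.* We use Wiener–Hopf factorization, as in Krein (1958). After dividing by $p(x_0)$, the equation is $g-q*g=h$, where $q$ is a centered Schwartz probability density. Define

$$\Lambda(\vartheta)=(1-\hat q(\vartheta))\frac{1+\vartheta^2}{\vartheta^2}.$$

This function is smooth, has positive real part, and equals $\sigma^2/2$ at zero. Its logarithm, and every derivative of its logarithm, is $O(\vartheta^{-2})$ at infinity. Hence $\log\Lambda=\hat\gamma$ for some $\gamma$ in the space $\mathcal R$ of bounded, rapidly decreasing functions.

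Write $1_\pm$ for the indicators of the two half-lines, and put $\gamma_\pm=\gamma1_\pm$ and $e_\pm(y)=e^{-|y|}1_\pm(y)$. The convolution exponential $\exp_*$ maps $\mathcal R$ into $\delta_0+\mathcal R$, because the weights $(1+|y|)^A$ are submultiplicative. Fourier transformation gives

$$\delta_0-q=A_-*A_+,\qquad A_\pm=(\delta_0-e_\pm)*\exp_*(\gamma_\pm).$$

The finite measure $A_\pm$ is supported on the corresponding half-line. So is its convolution inverse

$$B_\pm=(\delta_0+1_\pm)*\exp_*(-\gamma_\pm).$$

Set $h_1=1_+\cdot(B_-*(h1_+))$, which belongs to $\mathcal R$, and $g=B_+*h_1$. Then $A_+*g=h_1$. Also $A_-*h_1=h$ on the positive half-line, since convolution with $A_-$ at a point uses only values to its right. Thus $g$ solves the equation almost everywhere, and everywhere after a change on a null set.

With $h_2=\exp_*(-\gamma_+)*h_1\in\mathcal R$, we have $g(y)=h_2(y)+\int_0^yh_2$. Take $\ell=\int_0^\infty h_2$. Then $w=g-\ell$ decreases rapidly on $[0,\infty)$. The equation reads

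$$w=h+q*(w1_+)-\ell\,q*1_-,$$

which shows that $w\in\mathcal S_+$.

All these bounds involve only seminorms of $h$ and $q$ and a lower bound on $\operatorname{Re}\Lambda$. That lower bound is uniform, because bounded sets of centered Schwartz densities are relatively compact and their limit points are again such densities. ∎

**Proposition 1.** *There are $u_j\in\mathcal U$ and layers $w_j$, independent of $\varepsilon$ and polynomial in $\nu$, with the following property. For $J\ge3$, put*

$$\Psi(t,z)=\sum_{j=0}^J\varepsilon^j\{u_j(t,z)+w_j(t,z/\varepsilon)\},\qquad z\ge0.$$

*There are $0<\eta'<\eta\le1/2$, depending on $J$, such that for $R=\varepsilon^{-\eta}$ and $|\omega|\le\varepsilon^{-\eta'}$,*

$$\sup_{z\ge0}|\Pr(M>z)-\Psi(0,z)|\le C\varepsilon^{J-2}. \tag{10}$$

*Proof.* Extend $\Psi$ by the value $1$ for $z<0$. We choose the coefficients so that $\mathcal L\Psi$ is small for $z\ge0$.

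*Step 1: construction.* Take $w_0=0$, and let $u_0$ be given by Lemma 3 with $h=0$ and $\phi=1$. For $j\ge1$, write

$$P_j(t,y)=1\{y<0\}\sum_{l=1}^j\frac{y^l}{l!}\partial_z^lu_{j-l}(t,0),$$

$$V_j(t,y)=\begin{cases}w_j(t,y),&y\ge0,\\-u_j(t,0)-P_j(t,y),&y<0.\end{cases}$$

Put $V_j=0$ for $j\le0$. We require

$$\sum_{i=0}^j\mathcal D_iu_{j-i}=0\quad(z\ge0),\qquad\qquad \partial_tV_{j-2}+\sum_{i=0}^jQ_iV_{j-i}=0\quad(y\ge0). \tag{11}$$

Suppose the terms of index less than $j$ have been constructed. Then $P_j$ is known. In terms of $g_j=(u_j(t,0)+w_j)1\{y\ge0\}$, we have $V_j=g_j-u_j(t,0)-P_j$. Since $Q_0$ annihilates constants, the second equation in (11) becomes

$$-Q_0g_j=\partial_tV_{j-2}+\sum_{i=1}^jQ_iV_{j-i}-Q_0P_j,\qquad y\ge0.$$

The right side is a layer. Indeed, convolving a Schwartz function with a function that grows polynomially on the left and decreases rapidly on the right gives an element of $\mathcal S_+$.

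Apply Lemma 4 to each of the finitely many products in this layer. It determines both the layer $w_j$ and the tempered boundary value $u_j(t,0)$. Lemma 3 then gives $u_j\in\mathcal U$ with that boundary value, solving the first equation in (11). Neither $\mathcal D_0$ nor $Q_0$ involves $\nu$, so by linearity all the terms are polynomials in $\nu$.

*Step 2: the residual.* Extend $u_j$ to $z<0$ by its Taylor polynomial of degree $J+2$ at zero, and call the extension $\bar u_j$. On the whole line,

$$\Psi(t,z)=\sum_{j\le J}\varepsilon^j\bar u_j(t,z)+\sum_{j\le J}\varepsilon^jV_j(t,z/\varepsilon)+\varepsilon^{J+1}P_*(t,z/\varepsilon).$$

Here $P_*(t,y)$ vanishes for $y\ge0$. For $y<0$ it is a polynomial in $(y,\varepsilon)$ with tempered coefficients.

Apply $\mathcal L$ at a point with $z\ge0$ and $t\le R$. By Taylor's formula and the first equation in (11), the first sum contributes $O(\varepsilon^{J+1}R^B)$. By the second equation, the second sum contributes $O(\varepsilon^{J-1}R^B)$. The last term contributes $O(\varepsilon^{J-1}R^B)$ directly. Hence

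$$|\mathcal L\Psi|\le C\varepsilon^{J-1}R^B,\qquad |\Psi|\le CR^B,$$

with $B$ depending only on $J$. Choose $\eta=1/(B+2)$, using the same $B$ for both signs.

*Step 3: stopping.* Let $\tau$ be the first time at which $z+Z(t)<0$, so that $\{M>z\}=\{\tau\le R\}$. The jump rate is finite, and Dynkin's formula gives

$$\Psi(0,z)=\Pr(M>z)+E[\Psi(R,z+Z(R));\tau>R]+O(\varepsilon^{J-2}).$$

If $\eta'<\eta$, then $EZ(R)\ge cR^2$. Each cumulant of $Z(R)$ of order at least two is $O(R)$. The event $\{Z(R)<R\}$ therefore has negligible probability.

On its complement, (9) and the decay of the layers bound $|\Psi(R,z+Z(R))|$ by $\Pi_A(\omega)R^{B'-A}$, with $B'$ independent of $A$. First choose $A$ so that $R^{B'-A}\le\varepsilon^J$. Then choose $\eta'$ so small that $\Pi_A(\omega)\le C/\varepsilon$. This proves (10). ∎

### A.3. Proof of Theorem 1 from section 2.2

For sample size $m$, let $F_m(\omega)=\Pr\{\hat t_m(a_\omega)>x_\omega\}$. We first show that there are polynomially bounded functions $H_j$ such that, for each $J$ and some $\eta'>0$,

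$$F_m(\omega)=\sum_{j=0}^J\varepsilon^jH_j(\omega)+O(\varepsilon^J),\qquad |\omega|\le\varepsilon^{-\eta'}. \tag{12}$$

Apply Proposition 1 at order $J+3$. By Lemma 1, $|\hat t_m(a_\omega)-x_\omega|<\varepsilon R$ except with negligible probability. When this inequality holds, $\hat t_m(a_\omega)>x_\omega$ if and only if $M^+>M^-$.

Under Poisson sampling, $M^+$ and $M^-$ are independent. Write $\Psi_\pm(z)=\Psi^\pm(0,z)$, and note that $\int_0^\infty|\Psi_+'|\le\Pi(\omega)$. Using (10) twice,

$$\begin{aligned}\Pr(M^+>M^-)&=E\Psi_+(M^-)+O(\varepsilon^{J+1})\\&=\Psi_+(0)+\int_0^\infty\Psi_+'(z)\Psi_-(z)\,dz+O(\varepsilon^{J+1}\Pi(\omega)).\end{aligned}$$

The integral is a sum of powers of $\varepsilon$ multiplied by terms of four kinds, all taken at $t=0$:

$$\int (u_i^+)'u_j^-\,dz,\qquad \int (w_i^+)'w_j^-\,dy,\qquad \int (w_i^+)'(y)u_j^-(\varepsilon y)\,dy,\qquad \varepsilon\int (u_i^+)'(\varepsilon y)w_j^-(y)\,dy.$$

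The first two do not depend on $\varepsilon$. The last two expand by Taylor's formula, because the layers decrease rapidly. After reducing $\eta'$, we obtain

$$\Pr(M^+>M^-)=\sum_{j=0}^J\varepsilon^j\widetilde H_j(\omega,\nu)+O(\varepsilon^J).$$

Each $\widetilde H_j$ is a polynomial in $\nu$, with coefficients polynomially bounded in $\omega$, and does not depend on $J$.

The event $\{M^+>M^-\}$ depends only on a window of probability $\delta=O(\varepsilon^{1/2})$. The Poisson mean $m+y\sqrt m$ corresponds to $\nu=y\varepsilon^{1/2}$. Apply Lemma 2 with $D$ large. Up to $O(\varepsilon^J)$, the probability at sample size $m$ is obtained by replacing each $\nu^k$ with

$$k!\,a_k(m)\,\varepsilon^{2k}.$$

This is a polynomial in $\varepsilon$, since $m=\varepsilon^{-3}$ and $\deg a_k\le k/2$. Collecting powers and reducing $\eta'$ once more proves (12).

For the threshold estimator, $K_m(z)=1-F_m(z,0)$. The isotonic estimator has no atoms, so (6) gives $K_m(z)=F_m(0,z)$ up to a negligible term. In both cases there are polynomially bounded $G_j$ such that

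$$K_m(z)=\sum_{j=0}^J\varepsilon^jG_j(z)+O(\varepsilon^J),\qquad|z|\le\varepsilon^{-\eta'}. \tag{13}$$

Letting $m\to\infty$ identifies $G_0=K$.

It remains to control the tails. Lemma 1 gives

$$|K_m(z)-1\{z\ge0\}|\le C_A(1+|z|)^{-A} \tag{14}$$

for all $m$ and $A$, and the same bound holds for $K$. Suppose $G_1,\dots,G_{j-1}$ decrease rapidly. Using (13) at order $j+1$, we get, for $1\le|z|\le\varepsilon^{-\eta'}$,

$$|G_j(z)|\le C_A\varepsilon^{-j}|z|^{-A}+\varepsilon(C+|G_{j+1}(z)|).$$

Take $m=\lceil|z|^{3D}\rceil$ with $D$ large, and then take $A$ large. This shows that $G_j$ decreases rapidly.

Finally, use (13) at order $J+1+A$. It gives (1) for $|z|\le\varepsilon^{-\eta'}$, because $\eta'\le1$ and the additional terms decrease rapidly. For $|z|>\varepsilon^{-\eta'}$, (1) follows from (14) and the decay of the $G_j$, with a sufficiently large exponent. ∎

### A.4. Proof of Theorem 2 from section 2.3

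Integrating (1) gives the limit of the variance. Since $K$ has mean zero, it also gives (2), with $c_{j+1}=-\int G_j$.

Write $c_{\rm iso}(x)$ and $c_{\rm thr}(x)$ for the two versions of $c_2$. They are continuous on $(0,1)$, being locally uniform limits of the continuous functions $\varepsilon^{-2}(ET_m-\theta)$. We identify them by integrating over the level.

*The threshold estimator.* Let $P$ and $P_m$ be the distribution function of $X$ and its empirical version. For $a=f(x)$, put

$$\Gamma_m(a)=\frac1mE\{S(x,a)-\min_tS(t,a)\}.$$

The derivative of $m^{-1}ES(f^{-1}(a),a)$ is $-P(x)$. The function $a\mapsto\min_tS(t,a)$ is piecewise linear, with slope $-mP_m(\hat t_m(a))$. Therefore

$$\Gamma_m'(a)=EP_m(\hat t_m(a))-P(x). \tag{15}$$

By the functional central limit theorem, the processes

$$\varepsilon\{S(x+\varepsilon t,a)-S(x,a)\},\qquad \varepsilon^{-2}\{(P_m-P)(x+\varepsilon t)-(P_m-P)(x)\}$$

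converge jointly on compact sets to $\sigma\sqrt p\,W_1(t)+pf't^2/2$ and $\sqrt p\,W_2(t)$. The two Brownian motions are independent, because $E(Y-a\mid X=x)=0$.

By Lemma 1 and the argmax theorem (Kim and Pollard, 1990), the values of the two processes at $(\hat t_m(a)-x)/\varepsilon$ converge in law. These values are bounded in $L^2$, uniformly in $x$. To see this, split the range of $|\hat t_m(a)-x|/\varepsilon$ into dyadic shells, and use Cauchy–Schwarz, Lemma 1 and (7), which also holds with $Y_i-a$ replaced by $1$. Hence their expectations converge.

For the second process, independence gives $E(P_m-P)(\hat t_m(a))=o(\varepsilon^2)$. Taylor's formula in (15) then yields

$$\varepsilon^{-2}\Gamma_m'(a)\to p\,c_{\rm thr}+\tfrac12p'v,$$

boundedly on compact sets.

For the first process, let $\mathcal M(c)=-E\min_t\{\sigma\sqrt p\,W_1(t)+ct^2\}$. By Brownian scaling, $\mathcal M(c)$ is proportional to $c^{-1/3}$. Also $-\mathcal M'(c)$ is the second moment of the minimizer. Thus $\mathcal M(c)$ is $3c$ times that moment, a known identity (see Janson, 2013). Taking $c=pf'/2$ gives

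$$\varepsilon^{-2}\Gamma_m(a)\to\tfrac32pf'v.$$

Integrate $\Gamma_m'$ over an interval of levels and compare the two limits. We obtain

$$f'\big(p\,c_{\rm thr}+\tfrac12p'v\big)=\tfrac32(pf'v)'.$$

Formula (4) follows from

$$\frac{v'}v=\frac23\Big(\frac{(\sigma^2)'}{\sigma^2}-\frac{p'}p-2\frac{f''}{f'}\Big). \tag{16}$$

*The isotonic estimator.* Let $\psi$ be smooth, with $\psi'$ compactly supported in $(f(0),f(1))$. By (6), $\hat t_m(a)=\int_0^11\{\hat f_m(x)<a\}\,dx$ for all $a$ in that support, except with negligible probability. By Fubini's theorem, up to a negligible term,

$$\int\psi'(a)\,E\{\hat t_m(a)-f^{-1}(a)\}\,da=-\int_0^1E\{\psi(\hat f_m(x))-\psi(f(x))\}\,dx.$$

Small neighborhoods of $0$ and $1$ contribute negligibly to the right side, by monotonicity and Lemma 1. Divide by $\varepsilon^2$ and apply Taylor's formula. In the limit,

$$\int\psi'(f)f'c_{\rm thr}\,dx=-\int\{\psi'(f)\,c_{\rm iso}+\tfrac12\psi''(f)f'^2v\}\,dx.$$

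Since $\psi$ is arbitrary, integration by parts gives $c_{\rm iso}=-f'c_{\rm thr}+\frac12(f'v)'$. Together with (4) and (16), this is (3). ∎

### A.5. Proof of Theorem 3 from section 3.1

Each subsampling scheme satisfies $E\bar T_n(m)=ET_m$. Each also satisfies

$$\operatorname{Var}\bar T_n(m)\le\frac{2m}n\operatorname{Var}T_m\le C\frac{m^{1/3}}n. \tag{17}$$

For disjoint blocks, the first inequality follows from independence. For all subsets, it follows from Hoeffding's variance bound for U-statistics. Drawing $B\ge n/m$ random subsets adds at most $\operatorname{Var}T_m/B$ to the variance of the U-statistic.

By (5), $\sum_l\alpha_l=1$ and $\sum_l\alpha_l(8^lb)^{-j/3}=0$ for $2\le j\le r$. Expansion (2) therefore gives $E\widehat\theta_{n,r}-\theta=O(b^{-(r+1)/3})$. Combine this with (17). ∎

### A.6. Proof of Theorem 4 from section 3.2

Let $f\in\mathcal F(s,L)$, and let $\mathsf T$ be its Taylor polynomial of degree $d$ at $x_0$. Choose a smooth cutoff $0\le\chi\le1$, supported in $[-1,1]$ and equal to one near zero. Define $\tilde f$ by $\tilde f(x_0)=f(x_0)$ and

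$$\tilde f'(x)=f'(x_0)+\chi\big((x-x_0)/h_0\big)\{\mathsf T'(x)-f'(x_0)\}.$$

For a small $h_0$ depending only on $s$ and $L$, we have $\tilde f'\ge1/(2L)$. Each derivative of $\tilde f$ is bounded uniformly over the class, and

$$|f(x)-\tilde f(x)|\le C|x-x_0|^s,\qquad x\in[0,1].$$

The models $\tilde Y_i=\tilde f(X_i)+e_i$ thus satisfy (H1) and (H2) with common bounds. Let $\tilde T_m$ and $\tilde\rho_m$ be computed from these responses, using the same $(X_i,e_i)$.

Let $[j,k]$ and $[\tilde j,\tilde k]$ be the maximal intervals of indices on which the two fits equal $T_m$ and $\tilde T_m$. They have an index in common. By the convex minorant characterization, the average of the ordered $Y_i$ over $[j,\tilde k]$ is at least $T_m$. The average of the ordered $\tilde Y_i$ over the same interval is at most $\tilde T_m$. Subtracting, and then exchanging the two fits, gives

$$|T_m-\tilde T_m|\le C(\rho_m+\tilde\rho_m)^s.$$

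Lemma 1 applies to both models, so

$$\|T_m-\tilde T_m\|_{L^2}\le Cm^{-s/3}. \tag{18}$$

Apply (2) to $\tilde T_m$. Since $r+1\ge s$, the bias of $\widehat\theta_{n,r}$ is $O(b^{-s/3})$, uniformly over the class. Bound (17) still holds, by Lemma 1. The stated choice of $b$ proves the upper bound.

The lower bound is the usual two-point argument. Compare $f_0(x)=x$ with $f_1(x)=x+ch^s\chi((x-x_0)/h)$, where $h=n^{-1/(2s+1)}$. For small $c$, both belong to $\mathcal F(s,L)$. Under Gaussian noise, the Kullback–Leibler divergence between the two laws of the sample is $O(nh^{2s+1})=O(1)$. The values at $x_0$ differ by $ch^s$, so Le Cam's inequality gives a maximal risk of order at least $h^{2s}$. ∎

### A.7. Proof of Corollary 1 from section 3.3

The $D_i$ are i.i.d., and the terms within each $D_i$ are independent. By Theorem 2 and (18),

$$b^{2/3}\operatorname{Var}D_i-V\sum_l\alpha_l^24^{-l}\to0$$

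uniformly, and $V$ is bounded above and away from zero. By Lemma 1, the fourth moments of $b^{1/3}(D_i-\theta)$ are uniformly bounded. Since $k\to\infty$, Lyapunov's theorem applies uniformly, and $s_D^2/\operatorname{Var}D_i\to1$ in probability.

The bias of $\bar D$ divided by its standard deviation is $O(n^{1/2}b^{-(2s+1)/6})$, which tends to zero. This proves the assertions on coverage and length. For the threshold estimator, the same argument uses Theorem 2 alone. ∎
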